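\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,dsfont}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ab}{\bar{A}}
\newcommand{\thS}{\theta^*}
\newcommand{\al}{\underline{\alpha}}
\newcommand{\tD}{\tilde{\Delta}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\MSE}{\mathrm{MSE}_\infty}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\As}[1]{$\mathcal{A}_{#1}$}

\title{\LARGE\bf Richardson--Romberg Extrapolation of Arbitrary Order with Markovian Data: A Spectral Dichotomy and a Two-timescale Remedy}
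\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear Stochastic Approximation (LSA) with a constant stepsize forgets its initial condition quickly, but with Markovian data it has a bias that averaging cannot remove. Richardson--Romberg extrapolation over $M$ stepsizes cancels this bias to order $M$. Its cost in variance has been unresolved: the known bound grows like $M^{2M}$ for equally spaced stepsizes, and is uniform in $M$ only when the smallest stepsize is exponentially small. We show that the spectrum of the mean matrix decides the answer. If this matrix is diagonalizable with positive real eigenvalues, the steady-state mean-squared error \emph{decays} as $O(\log M/\sqrt{M})$, for every choice of small stepsizes. Otherwise, for stepsizes in a fixed range and any nondegenerate i.i.d.\ noise, it diverges. The divergence is exponential when there is a nonreal eigenvalue, as can happen in temporal-difference learning. We remove this obstruction by a two-timescale recursion with Polyak--Ruppert averaging. For any invertible mean matrix, and with model-independent stepsizes, it turns $T$ samples into an estimate with bias at most $e^{-m}$ and asymptotically optimal variance, for any $m=o(T)$. This range of $m$ cannot be enlarged.
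\end{abstract}

\section{Introduction}
\label{sec:intro}

Many learning methods solve a linear system from a stream of noisy observations. Least-squares stochastic gradient descent and Temporal-Difference (TD) learning are the standard examples, and both are instances of Linear Stochastic Approximation (LSA). A common recipe is to use a constant stepsize, so that the initial condition is forgotten geometrically fast, and to suppress the remaining noise by Polyak--Ruppert averaging~\cite{polyak}.

This recipe has a defect when the data come from a Markov chain. The current iterate is correlated with the next observation, and its mean typically settles at a distance from the solution that is proportional to the stepsize~\cite{huo-bias,lauand}. Averaging over time does not reduce this bias. Neither does averaging the outputs of independent agents.

The usual remedy is Richardson--Romberg (RR) extrapolation~\cite{huo-bias,dieuleveut}. One runs LSA with $M$ stepsizes on the same data, fits a polynomial in the stepsize through the $M$ iterates, and evaluates it at zero. Since the bias is a power series in the stepsize~\cite{huo-bias}, its first $M-1$ terms cancel. The difficulty is that the extrapolation weights solve a Vandermonde system and can be huge, so the gain in bias may be lost in variance.

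Huo, Chen, and Xie~\cite{huo-inf} raised this issue and studied two schedules. For geometrically decaying stepsizes, they bound the stationary variance uniformly in $M$. The smallest stepsize is then exponentially small, so the burn-in is exponentially long. For equally spaced stepsizes in an interval of length $b$, the stepsizes stay large, but their variance bound is $O((2M/b)^{2M})$. Later works give refined results for two stepsizes~\cite{levin,sheshukova} or for bias cancellation of a fixed order~\cite{madhu}. To our knowledge, two questions remain open. \emph{Does the variance really grow with the order? And can the order be made large at no cost in variance and without a prohibitive burn-in?}

We approach these questions through an idea of Naskar, Thoppe, Koochakzadeh, and Gupta~\cite{naskar}, who study federated average-reward TD learning with i.i.d.\ samples. Earlier analyses of that problem needed a model-dependent ratio between two stepsizes. They let this ratio vanish, and recover the optimal rate by Polyak--Ruppert averaging, which they analyze by summing the recursion. We find that RR extrapolation, too, can be stabilized by a model-dependent condition on a stepsize ratio. Their device then removes the dependence on the model.

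Our contributions are as follows.
\begin{enumerate}
\item If the mean matrix is diagonalizable with positive real eigenvalues, \emph{unmodified} RR extrapolation has steady-state error $O(\log M/\sqrt M)$ for every schedule of small stepsizes. Its average attains the optimal covariance as $M$ grows, although no stepsize tends to zero.
\item This spectral condition is \emph{necessary}. A Jordan block forces growth of order at least $\sqrt M$, and a nonreal eigenvalue forces exponential growth.
\item A \emph{two-timescale} variant with \emph{universal} stepsizes works for every invertible mean matrix. It has bias at most $e^{-m}$ and asymptotically optimal variance whenever $m=o(T)$.
\end{enumerate}

The main new step is to run LSA with \emph{complex} stepsizes and to write the extrapolated iterate as a contour integral over them. The other tools have earlier sources. The contour integral and its triangular form are Hermite's and Opitz's formulas for divided differences~\cite{deboor}, and averaging over orders is de la Vall\'ee Poussin's method~\cite{devore}. A product formula for extrapolated ridge regression appears in~\cite{bach}. We treat Markovian noise through the Poisson equation, as in~\cite{bmp}. Our base two-timescale recursion is that of gradient TD~\cite{gtd}. That such saddle-point matrices can have a real spectrum is due to~\cite{benzi,liesen}, and was used for policy evaluation in~\cite{du}.

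Section~\ref{sec:setup} formulates the problem, and Section~\ref{sec:algorithm} states the algorithm and the results. Sections~\ref{sec:proof} and~\ref{sec:technical} contain the proofs, and Section~\ref{sec:examples} gives examples.

\section{Setup and Problem Formulation}
\label{sec:setup}

Let $(Z_t)_{t\geq0}$ be a time-homogeneous Markov chain with kernel $P$, invariant distribution $\pi$, and natural filtration $(\cF_t)$. It need not start from $\pi$. For a function $F$ of the state, write $F_t:=F(Z_t)$. At each time $t\geq1$ we observe $A_t\in\bR^{d\times d}$ and $b_t\in\bR^d$. The mean matrix $\Ab:=\pi(A)$ is invertible, the target is $\thS:=\Ab^{-1}\pi(b)$, and the noise at the target is $\xi:=b-A\thS$.

We write $\|\cdot\|$ for the Euclidean and operator norms. For a random vector $X$, let $\|X\|_2:=(\bE\|X\|^2)^{1/2}$ and $\sd(X):=\|X-\bE X\|_2$. Both satisfy the triangle inequality. We assume the following for some $K\geq1$, $\rho\in(0,1)$, and function $V\geq1$.
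\begin{itemize}
\item[\As1] \textbf{Ergodicity}: $\bE V_0\leq K$, $\pi(V)\leq K$, and $PV\leq\rho V+K$. Also, $|P^kf-\pi(f)|\leq K\rho^kV$ for all $k\geq0$ and all $|f|\leq V$.
\item[\As2] \textbf{Moments}: $P(W^2V)\leq KV$, where $W:=1+\|A\|+\|b\|$.
\end{itemize}
The case $V\equiv1$ covers the uniformly ergodic chains with bounded data of~\cite{huo-inf}. It also covers i.i.d.\ data with finite second moments.

LSA with stepsize $\zeta$ is the recursion
\begin{equation}
\label{e:lsa}
\theta_t(\zeta)=\theta_{t-1}(\zeta)+\zeta\,[b_t-A_t\theta_{t-1}(\zeta)],
\end{equation}
started at $\theta_0(\zeta)=0$. For distinct $\alpha_1,\ldots,\alpha_M>0$, the RR iterate is
\begin{equation}
\label{e:rr}
\theta^M_t:=\sum_{j=1}^M\Big(\prod_{k\neq j}\frac{\alpha_k}{\alpha_k-\alpha_j}\Big)\theta_t(\alpha_j).
\end{equation}
Its steady-state error is
\[
\MSE:=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\bE\|\theta^M_t-\thS\|^2 .
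\]
By Fatou's lemma, $\MSE$ bounds the variance of the limiting distribution, which is the quantity studied in~\cite{huo-inf}. For a burn-in length $n<T$, let
\[
\bar\theta:=\frac1{T-n}\sum_{t=n}^{T-1}\theta^M_t,
\qquad
\bar\xi:=\frac1{T-n}\sum_{t=n+1}^{T}\xi_t .
\]

The benchmark for $\bar\theta$ is the optimal covariance~\cite{polyak,mou}
\[
\Sigma^*:=\lim_{T\to\infty}\frac1T\operatorname{Cov}\Big(\sum_{t=1}^T\Ab^{-1}\xi_t\Big).
\]
Our first goal is to determine how $\MSE$ and $\sd(\bar\theta)$ depend on $M$. Our second is to make the bias as small as possible while keeping the variance at $(1+o(1))\Tr\Sigma^*/T$, with no knowledge of the model.

\section{Proposed Algorithm and Main Results}
\label{sec:algorithm}

The weights in \eqref{e:rr} never have to be computed. Lemma~\ref{lem:contour} shows that $\theta^M_t$ is the last level of the triangular recursion
\begin{equation}
\label{e:cascade}
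\theta^j_t=\theta^j_{t-1}+\alpha_j\big[\mathds{1}_{\{j=1\}}b_t-A_t(\theta^j_{t-1}-\theta^{j-1}_{t-1})\big],
\end{equation}
where $\theta^0_t=0$ and $\theta^j_0=0$. We take \eqref{e:cascade} as the definition of RR extrapolation when some stepsizes coincide.

\begin{algorithm}[t]
\caption{Two-timescale extrapolated LSA\label{alg}}
\SetKwInOut{Input}{Input}
\Input{Horizon $T$ and order $m\geq1$.}
Set $\kappa=m/T$, $\alpha=\kappa^{1/2}$, $\beta=\kappa^{7/12}$, and $n=\lceil\kappa^{1/4}T\rceil$.

Set $v^j_t=\theta^j_t=0\in\bR^d$ whenever $j=0$ or $t=0$.

\For{$t=1,\ldots,T$ \textnormal{and} $j=1,\ldots,2m$}{
$\delta_v=v^j_{t-1}-v^{j-1}_{t-1}$ and $\delta_\theta=\theta^j_{t-1}-\theta^{j-1}_{t-1}$.

$v^j_t=v^j_{t-1}+\alpha\,[\mathds{1}_{\{j=1\}}b_t-\delta_v-A_t\delta_\theta]$.

$\theta^j_t=\theta^j_{t-1}+\beta A_t^\top\delta_v$.
}
Return $\displaystyle\hat\theta=\frac{1}{m(T-n)}\sum_{j=m+1}^{2m}\sum_{t=n}^{T-1}\theta^j_t$.
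\end{algorithm}

Algorithm~\ref{alg} differs from \eqref{e:cascade} in two ways. First, each level has a fast variable $v$ and a slow variable $\theta$. The mean matrix of this pair has a real spectrum once $\beta/\alpha\leq1/(16\|\Ab\|^2)$. That threshold is unknown, so we follow~\cite{naskar} and let $\beta/\alpha\to0$. Second, the output is averaged over levels as well as over time. Each step costs $4m$ matrix--vector products, and the memory is $O(md)$.

Our first result concerns the unmodified method \eqref{e:cascade} and needs one more assumption.
\begin{itemize}
\item[\As3] \textbf{Real spectrum}: There is a matrix $S$ with $\|S\|,\|S^{-1}\|\leq K$ such that $S\Ab S^{-1}$ is symmetric with eigenvalues at least $\lambda\in(0,1]$. Also, $\|\thS\|\leq K$.
\end{itemize}
Table~\ref{tab} lists the quantities that depend on the stepsizes. Since $L\geq M$, we have $\gamma\leq2\alpha\log(2M)/\sqrt M$, and also $\gamma\leq2\alpha$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and $\rho$. They may change from line to line.

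\begin{table}[t]
\centering
\caption{Quantities determined by the stepsizes.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol} & \textbf{Definition}\\ \hline
$\alpha,\ \al$ & $\max_j\alpha_j,\ \ \min_j\alpha_j$\\
$L$ & $\sum_{j=1}^M\alpha/\alpha_j$\\
$\nu$ & $\sum_{j=1}^M\al/\alpha_j$\\
$\gamma$ & $\alpha\log(2L)/\sqrt L$\\
$\tau$ & $\alpha(\lambda\al)^{-1}\,2^M\exp(-\lambda\al n/32)$\\ \hline
\end{tabular}
\end{table}

\begin{theorem}[Stability]
\label{thm:stable}
Suppose \As1--\As3 hold. For every $M\geq1$ and all $\alpha_1,\ldots,\alpha_M\in(0,c\lambda]$,
\begin{equation}
\label{e:main.mse}
\MSE\leq C\gamma/\lambda .
\end{equation}
If $T\geq\max\{2n,L/(\lambda\alpha)\}$, then, with $\Lambda:=\log(2L)$,
\begin{gather}
\|\bE\bar\theta-\thS\|\leq\prod_{j=1}^M\frac{C\alpha_j}{\lambda}+C\tau,
\label{e:main.bias}\\
\sd(\bar\theta-\Ab^{-1}\bar\xi)\leq\frac{C}{\lambda^{3/2}}\bigg[\sqrt{\frac\gamma T}+\frac{\Lambda}{T}\sqrt{\frac L\alpha}\bigg]+C\tau .
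\label{e:main.sd}
\end{gather}
Suppose, in addition, that $M=2m$, that all the stepsizes are equal, and that $\theta^M_t$ is replaced by $\frac1m\sum_{j=m+1}^{2m}\theta^j_t$. Then these bounds hold with $\Lambda:=1$ and with $(C\alpha/\lambda)^m$ in place of the product.
\end{theorem}

\begin{remark}
\label{rem:constant}
Fix an interval $[\al,\alpha]$ with $\alpha/\lambda$ small, and take equally spaced stepsizes in it. Under \As3, \eqref{e:main.mse} replaces the bound $O((2M/b)^{2M})$ of~\cite{huo-inf} by $O(\log M/\sqrt M)$. Further, let $M=\lceil\log T\rceil$ and $n=\lceil\sqrt T\rceil$. The right sides of \eqref{e:main.bias} and \eqref{e:main.sd} are then $o(T^{-1/2})$, and Lemma~\ref{lem:linear} gives
\[
T\,\bE\|\bar\theta-\thS\|^2\to\Tr\Sigma^* .
\]
Thus stepsizes bounded away from zero can be exactly efficient with Markovian data.
\end{remark}

The next result shows that the spectral condition cannot be dropped, even for independent data.

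\begin{theorem}[Instability]
\label{thm:unstable}
Let $(A_t,b_t)$ be i.i.d.\ with finite second moments. Suppose that the eigenvalues of $\Ab$ have positive real parts, and that $\bE[\xi_1\xi_1^\top]$ and $\bE[(A_1-\Ab)^\top(A_1-\Ab)]$ are positive definite. There is $c>0$, depending only on the law of $(A_1,b_1)$, such that for all $M$, all distinct $\alpha_1,\ldots,\alpha_M\in(0,c]$, and every fixed $n$,
\[
\min\Big\{\MSE,\ \liminf_{T\to\infty}T\sd(\bar\theta)^2\Big\}\geq c\,\al\,w .
\]
Here one may take
\begin{enumerate}
\item $w=\nu^{-1/2}$, if $\Ab$ has a real eigenvalue;
\item $w=\nu^{1/2}$, if some real eigenvalue has a Jordan block of size at least two;
\item $w=\exp\big(\nu(\operatorname{Im}g)^2/(8|g|^2)\big)$, if $g$ is a nonreal eigenvalue.
\end{enumerate}
\end{theorem}

\begin{remark}
We always have $M\al/\alpha\leq\nu\leq M$. So, in the setting of Theorem~\ref{thm:unstable} with stepsizes in a fixed range of small values, the variance is bounded in $M$ \emph{if and only if} $\Ab$ is diagonalizable over the reals. In that case, the rate $M^{-1/2}$ in \eqref{e:main.mse} is sharp up to the logarithm.
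\end{remark}

Our last theorem needs no condition on the location of the eigenvalues.

\begin{theorem}[Universal extrapolation]
\label{thm:universal}
Suppose \As1 and \As2 hold and $\|\Ab^{-1}\|\leq K$. If $\kappa=m/T\leq c$, the output of Algorithm~\ref{alg} satisfies
\begin{align*}
\|\bE\hat\theta-\thS\|&\leq e^{-m},\\
\big|T\sd(\hat\theta)^2-\Tr\Sigma^*\big|&\leq C\kappa^{1/8}.
\end{align*}
In particular, let $N$ independent agents have possibly different models that satisfy these assumptions, and let each use $m=\lceil\log(NT)\rceil$. If $\kappa\leq c$, then
\begin{equation}
\label{e:fed}
\bE\Big\|\frac1N\sum_{i=1}^N(\hat\theta_i-\thS_i)\Big\|^2
\leq\frac{\frac1N\sum_i\Tr\Sigma^*_i+C\kappa^{1/8}}{NT}.
\end{equation}
\end{theorem}

\begin{remark}
As in~\cite{naskar}, the model affects the constants but not the algorithm. The cost of order $m$ is a trajectory whose length is a large multiple of $m$. With the geometric schedule of~\cite{huo-inf}, the burn-in alone is exponential in the order. Dropping data~\cite{nagaraj} also reduces the bias, but reaching $e^{-m}$ that way keeps only a fraction $O(1/m)$ of the samples.
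\end{remark}

\begin{remark}
\label{rem:limit}
A classical argument shows that the range $m=o(T)$ cannot be enlarged. Let $d=1$, $b_t=1$, and let $A_t$ be i.i.d.\ Bernoulli$(p)$ with $p\in[\delta,1]$. The mean of any estimator is a polynomial $f(p)$ of degree at most $T$. Its bias $|f(p)-1/p|$ is at least $|1-pf(p)|$, and the polynomial $1-pf(p)$ equals $1$ at $p=0$. By Chebyshev's extremal inequality~\cite{devore}, a polynomial of degree at most $k$ that is bounded by $1$ on $[\delta,1]$ is bounded by $\big(\frac{1+\sqrt\delta}{1-\sqrt\delta}\big)^k$ at $0$. The worst-case bias is therefore at least $\big(\frac{1-\sqrt\delta}{1+\sqrt\delta}\big)^{T+1}$. For any $c_0>0$, this exceeds $e^{-c_0T}$ once $\delta$ is small enough.
\end{remark}

\section{Proof of main results}
\label{sec:proof}

We allow the stepsize $\zeta$ in \eqref{e:lsa} to be complex, and we write $a:=\operatorname{Re}\zeta$. Let $\Psi_{j,k}:=(I-\zeta A_k)\cdots(I-\zeta A_j)$, with an empty product equal to $I$. Then
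\begin{align}
\theta_t(\zeta)-\thS&=\Delta_t-\Psi_{1,t}\thS,\label{e:split}\\
\Delta_t&=\Delta_{t-1}+\zeta(\xi_t-A_t\Delta_{t-1}),\quad\Delta_0=0.\label{e:Delta}
\end{align}
All these quantities are polynomials in $\zeta$.

For $0<u\leq\al/4$, let $\Gamma_u$ be the positively oriented circle with center $2\alpha$ and radius $2\alpha-u$. It encloses every $\alpha_j$ but not $0$. For $f$ holomorphic on and inside $\Gamma_u$, define
\begin{align*}
\Pi_j(\zeta)&:=\prod_{k=1}^j\frac{\alpha_k}{\alpha_k-\zeta},\\
\cE_jf&:=-\frac1{2\pi\ii}\oint_{\Gamma_u}\Pi_j(\zeta)f(\zeta)\frac{d\zeta}{\zeta}.
\end{align*}
By Cauchy's theorem, the choice of $u$ does not matter. The lemmas below are proved in Section~\ref{sec:technical}.

\begin{lemma}
\label{lem:contour}
For $j\geq1$, we have $\cE_j1=1$, and $\cE_j\theta_t$ equals the iterate $\theta^j_t$ of \eqref{e:cascade}. For distinct stepsizes, $\cE_M$ is the weighted sum in \eqref{e:rr}.
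\end{lemma}

From now on, $(\Pi,\cE)$ stands for $(\Pi_M,\cE_M)$. In the last case of Theorem~\ref{thm:stable}, it stands for the average of $(\Pi_j,\cE_j)$ over $m<j\leq2m$. Put $\tD_t:=\cE\Delta_t$.

We use two contours. The circle $\Gamma:=\Gamma_{\alpha/(4L)}$ passes so close to $0$ that $\Pi$ is bounded on it. The circle $\Gamma':=\Gamma_{\al/4}$ stays far enough from $0$ that transients decay quickly on it. Both lie in
\[
\cD:=\{\zeta\neq0:\ |\zeta|^2\leq4\alpha a\}.
\]

\begin{lemma}
\label{lem:kernel}
With all integrals taken with respect to arc length,
\begin{gather*}
\int_\Gamma|\Pi|\leq C\gamma,\qquad
\int_\Gamma\frac{|\Pi|}{\sqrt a}\leq C\sqrt\alpha,\\
\int_\Gamma\frac{|\Pi|}{|\zeta|}\leq C\Lambda,\qquad
\int_{\Gamma'}\frac{|\Pi|}{|\zeta|}\leq C2^M,\\
\int_\Gamma\int_\Gamma\frac{|\Pi(\zeta)|\,|\Pi(\zeta')|}{|\zeta+\overline{\zeta'}|}\leq C\gamma .
\end{gather*}
\end{lemma}

In the next four lemmas we assume \As1--\As3 and $\alpha\leq c\lambda$. The change of coordinates $\theta\mapsto S\theta$ affects only the constants, so we also take $\Ab$ to be symmetric. For $\zeta\in\cD$, put
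\[
q:=1-\lambda a/4,\qquad\varepsilon:=|\zeta|/\sqrt{\lambda a}.
\]
Note that $a\leq|\zeta|\leq4\alpha$ and $|\zeta|\leq\varepsilon\leq1$.

The first of these lemmas says that LSA is stable on all of $\cD$, a disk that is tangent to the imaginary axis. This is where the real spectrum is needed.

\begin{lemma}
\label{lem:stability}
For $\zeta\in\cD$ and $t\geq0$, we have $\bE[V_t\|\Delta_t\|^2]\leq C\varepsilon^2$. Also, for every initial law of the chain and every $x\in\mathbb{C}^d$,
\[
\bE[V_t\|\Psi_{1,t}x\|^2]\leq Cq^t\|x\|^2\,\bE V_0 .
\]
\end{lemma}

The second extends the bias expansion of~\cite{huo-bias} to complex stepsizes.

\begin{lemma}
\label{lem:mean}
There are $r\geq\lambda/C$, with $r>4\alpha$, and a function $\mu$ holomorphic near $\{|\zeta|\leq r\}$, such that $\mu(0)=0$ and $\|\mu\|\leq1$ on this disk. For $\zeta\in\cD$,
\[
\|\bE\Delta_t-\mu(\zeta)\|\leq C|\zeta|\,q^{t/2}/(\lambda a).
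\]
\end{lemma}

The third uses the fact that runs with different complex stepsizes are nearly orthogonal.

\begin{lemma}
\label{lem:energy}
If $T\geq L/(\lambda\alpha)$, then
\[
\sum_{t=0}^{T-1}\bE[V_t\|\tD_t\|^2]\leq CT\gamma/\lambda .
\]
\end{lemma}

The fourth is a Markovian version of the summed identity used for the Polyak--Ruppert average in~\cite{naskar}.

\begin{lemma}
\label{lem:PR}
There are matrix martingale differences $D^A_t$, not depending on $\zeta$, with $\bE[\|D^A_t\|^2|\cF_{t-1}]\leq CV_{t-1}$ and the following property. For $\zeta\in\cD$, the polynomial
\[
E(\zeta):=\sum_{t=n+1}^T\big(\Ab\Delta_{t-1}-\xi_t+D^A_t\Delta_{t-1}\big)
\]
satisfies $\sd(E(\zeta))\leq C(\lambda a)^{-1/2}+C|\zeta|\sqrt T/\lambda$.
\end{lemma}

The remaining three lemmas do not assume \As3.

\begin{lemma}
\label{lem:linear}
Suppose \As1 and \As2 hold, and let $K_1:=(1+\|\thS\|)\|\Ab^{-1}\|$. Then $\Sigma^*$ exists, $\Tr\Sigma^*\leq CK_1^2$, and
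\[
\Big|\sqrt{T-n}\,\sd(\Ab^{-1}\bar\xi)-\sqrt{\Tr\Sigma^*}\Big|\leq\frac{CK_1}{\sqrt{T-n}} .
\]
\end{lemma}

\begin{lemma}[cf.\ \cite{benzi,liesen}]
\label{lem:lift}
Suppose $\|\Ab^{-1}\|\leq K$ and $0<\eta\|\Ab\|\leq1/4$, and let
\[
\bar G:=\begin{pmatrix}I&\eta\Ab\\-\eta\Ab^\top&0\end{pmatrix}.
\]
There is $S$ with $\|S\|,\|S^{-1}\|\leq\sqrt2$ such that $S\bar GS^{-1}$ is symmetric with eigenvalues at least $\eta^2/(3K^2)$.
\end{lemma}

\begin{lemma}
\label{lem:spectral}
In the setting of Theorem~\ref{thm:unstable}, both $\MSE$ and $\liminf_TT\sd(\bar\theta)^2$ are at least
\[
c\int_{0}^{1}\|f_\omega(\Ab)\|^2d\omega,\quad
f_\omega(x):=\prod_{j=1}^M\frac{\alpha_jx}{e^{\ii\omega}-1+\alpha_jx},
\]
where $c$ depends only on the law of $(A_1,b_1)$.
\end{lemma}

\vspace{1ex}

\noindent\emph{Proof of Theorem~\ref{thm:stable}.}
By \eqref{e:split} and Lemma~\ref{lem:contour}, the error of the extrapolated iterate is $\tD_t-\cE[\Psi_{1,t}\thS]$.

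On $\Gamma'$ we have $a\geq\al/4$. Hence $q^{t/2}\leq e^{-\lambda\al t/32}$ and $|\zeta|/a\leq16\alpha/\al$ there. Integrate over $\Gamma'$ and apply Minkowski's inequality with Lemmas~\ref{lem:kernel}--\ref{lem:mean}. For $t\geq n$, this gives
\begin{equation}
\label{e:transient}
\|\cE[\Psi_{1,t}\thS]\|_2+\|\bE\tD_t-\cE\mu\|\leq C\tau .
\end{equation}
Since $\tau\to0$ as $n\to\infty$, \eqref{e:transient} and Lemma~\ref{lem:energy} prove \eqref{e:main.mse}.

Next, $\mu(\zeta)/\zeta$ is holomorphic at $0$. We may therefore move the contour in $\cE_j\mu$ to the circle $|\zeta|=r$, which gives
\[
\|\cE_j\mu\|\leq\prod_{k\leq j}\frac{\alpha_k}{r-\alpha_k}\leq\prod_{k\leq j}\frac{2\alpha_k}{r}.
\]
Each factor is at most $1$. Together with \eqref{e:transient}, this proves both forms of \eqref{e:main.bias}.

Finally, apply $\cE$ to the definition of $E$ to get
\[
\Ab\sum_{t=n}^{T-1}\tD_t-\sum_{t=n+1}^T\xi_t=\cE E-\sum_{t=n+1}^TD^A_t\tD_{t-1}.
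\]
The last sum is a martingale, and its $L^2$ norm is at most $C\sqrt{T\gamma/\lambda}$ by Lemma~\ref{lem:energy}. On $\Gamma$ we have $a\geq\alpha/(4L)$. So Lemmas~\ref{lem:kernel} and~\ref{lem:PR} give
\[
\sd(\cE E)\leq C\Lambda\sqrt{L/(\lambda\alpha)}+C\sqrt T\gamma/\lambda .
\]
Now use $\gamma/\lambda\leq1$, $\|\Ab^{-1}\|\leq1/\lambda$, $T-n\geq T/2$, and \eqref{e:transient} to obtain \eqref{e:main.sd}. \qed

\vspace{1ex}

\noindent\emph{Proof of Theorem~\ref{thm:unstable}.}
We bound the integral in Lemma~\ref{lem:spectral} from below. Put $p:=e^{\ii\omega}-1$. For $\omega\in[0,1]$,
\[
|p|\leq\omega,\qquad\operatorname{Re}p\leq0,\qquad\operatorname{Im}p\geq\omega/2 .
\]
The frequencies used below lie in $[0,1]$ because the stepsizes are small. For every eigenvalue $g$, we have $\|f_\omega(\Ab)\|\geq|f_\omega(g)|$.

1) Let $g$ be real, and let $0\leq\omega\leq\omega_0:=g\al/\sqrt\nu$. Then $|p+\alpha_jg|^2\leq\alpha_j^2g^2+\omega^2$. Also,
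\[
\sum_j\frac{\omega^2}{\alpha_j^2g^2}\leq\frac1\nu\sum_j\frac{\al^2}{\alpha_j^2}\leq1 .
\]
Hence $|f_\omega(g)|^2\geq e^{-1}$, and the integral is at least $\omega_0/e$.

2) Choose nonzero orthogonal vectors $x,y$ with $\Ab x=gx$ and $\Ab y=gy+x$. Then $f_\omega(\Ab)y=f_\omega(g)y+f'_\omega(g)x$, so $\|f_\omega(\Ab)\|\geq c|f'_\omega(g)|$. For $\omega\leq\omega_0$, we have $|p+\alpha_jg|^2\leq2\alpha_j^2g^2$. Therefore,
\[
\operatorname{Im}\frac{f'_\omega(g)}{f_\omega(g)}=\sum_j\frac{\alpha_j\operatorname{Im}p}{|p+\alpha_jg|^2}\geq\frac{\omega\nu}{4g^2\al}.
\]
With part 1), the integral is at least $c\,\omega_0^3\nu^2/\al^2=c\,g^3\al\sqrt\nu$.

3) Since $\Ab$ is real, we may assume $g_1:=-\operatorname{Im}g>0$. Then $\operatorname{Re}(p\bar g)\leq-g_1\omega/2$. For $\omega\in[\al g_1/4,\ \al g_1/2]$,
\begin{align*}
\frac{|p+\alpha_jg|^2}{|\alpha_jg|^2}
&\leq1-\frac{\omega}{\alpha_j|g|^2}\Big(g_1-\frac{\omega}{\alpha_j}\Big)\\
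&\leq1-\frac{\al}{\alpha_j}\,\frac{g_1^2}{8|g|^2}.
\end{align*}
Thus $|f_\omega(g)|^2\geq\exp(\nu g_1^2/(8|g|^2))$ on an interval of length $\al g_1/4$. \qed

\vspace{1ex}

\noindent\emph{Proof of Theorem~\ref{thm:universal}.}
Let $\eta:=\sqrt{\beta/\alpha}=\kappa^{1/24}$. The pairs $(\eta v^j_t,\theta^j_t)$ follow \eqref{e:cascade} with $M=2m$, with all stepsizes equal to $\alpha$, and with $(A,b)$ replaced by
\[
G:=\begin{pmatrix}I&\eta A\\-\eta A^\top&0\end{pmatrix},\qquad
h:=\begin{pmatrix}\eta b\\0\end{pmatrix}.
\]
This system has target $(0,\thS)$ and noise $(\eta\xi,0)$. Moreover, $\bar G^{-1}(\eta\xi,0)=(0,\Ab^{-1}\xi)$. So the second timescale does not change the leading term of the error.

By \As1 and \As2, $\pi(W^2)\leq\pi(P(W^2V))\leq K^2$. Hence $\|\Ab\|\leq K$ and $\|\thS\|\leq K^2$. Also, $1+\|G\|+\|h\|\leq2W$. By Lemma~\ref{lem:lift}, for small $\kappa$ the new system satisfies \As1--\As3 with $4K^2$ in place of $K$ and with
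\[
\lambda=\kappa^{1/12}/(3K^2).
\]
Here $L=2m$, so both $\alpha/\lambda$ and $L/(\lambda\alpha T)$ are at most $6K^2\kappa^{5/12}$. Further, $n\leq2\kappa^{1/4}T$. The last case of Theorem~\ref{thm:stable} therefore applies when $\kappa$ is small.

To bound $\tau$, let $x:=\kappa^{-1/6}m$. Then $\lambda\alpha n\geq x/(3K^2)$, $\lambda^{-1}\leq3K^2x$, and $m=\kappa^{1/6}x$. So $\tau\leq e^{-cx}$ for small $\kappa$. The bias is thus at most
\[
(C\kappa^{5/12})^m+C\exp(-c\kappa^{-1/6}m)\leq e^{-m}.
\]

Since $\sqrt T\leq x^3$, we also have $\sqrt T\tau\leq C/x\leq C\kappa^{1/6}$. Using $\gamma\leq2\alpha$ and $\Lambda=1$ in \eqref{e:main.sd}, we get
\begin{align*}
\sqrt T\sd(\hat\theta-\Ab^{-1}\bar\xi)
&\leq C\kappa^{-1/8}\big(\sqrt\alpha+\sqrt{\kappa/\alpha}\big)+C\kappa^{1/6}\\
&\leq C\kappa^{1/8}.
\end{align*}
The variance bound now follows from Lemma~\ref{lem:linear}, because $n/T\leq2\kappa^{1/4}$ and $1/T\leq\kappa$.

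By independence, the left side of \eqref{e:fed} is at most $N^{-2}\sum_i\sd(\hat\theta_i)^2+e^{-2m}$. Since $e^{-2m}\leq(NT)^{-2}\leq\kappa/(NT)$, \eqref{e:fed} follows. \qed

\section{Proofs of Technical Results}
\label{sec:technical}

\noindent\emph{Proof of Lemma~\ref{lem:contour}.}
For $j\geq1$, the function $\Pi_j(\zeta)/\zeta$ is $O(|\zeta|^{-2})$ at infinity, so its residues sum to zero. Its only pole outside $\Gamma_u$ is at $0$, with residue $1$. Hence $\cE_j1=1$. Also, $\cE_0f=0$ by Cauchy's theorem.

The identity
\begin{equation}
\label{e:Pi.rec}
\zeta\,\Pi_j=\alpha_j(\Pi_j-\Pi_{j-1})
\end{equation}
gives $\cE_j[\zeta f]=\alpha_j(\cE_jf-\cE_{j-1}f)$. Applying $\cE_j$ to \eqref{e:lsa} therefore yields \eqref{e:cascade}. For distinct stepsizes, the residue of $-\Pi_M(\zeta)/\zeta$ at $\alpha_j$ is the $j$-th weight in \eqref{e:rr}. \qed

\vspace{1ex}

\noindent\emph{Proof of Lemma~\ref{lem:kernel}.}
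On $\Gamma_u$ we have $|\zeta|^2=4\alpha(a-u)+u^2$. Hence
\[
\max\Big\{u,\frac{|\zeta|^2}{4\alpha}\Big\}\leq a\leq u+\frac{|\zeta|^2}{4\alpha}.
\]
The lower bound shows that $\Gamma_u\subset\cD$. The upper bound and $\alpha_j\leq\alpha$ give
\begin{align}
\Big|1-\frac{\zeta}{\alpha_j}\Big|^2
&\geq1-\frac{2u}{\alpha_j}+\frac{|\zeta|^2}{2\alpha_j^2}\nonumber\\
&\geq\Big(1-\frac{2u}{\alpha_j}\Big)\Big(1+\frac{|\zeta|^2}{2\alpha_j^2}\Big).\label{e:factor}
\end{align}
Let $s\in[0,2\pi\alpha]$ be the arc distance from the point $u$ to $\zeta$. We have $|\zeta|\geq u$ and $|\zeta|\geq|\zeta-u|\geq2s/\pi$. Therefore,
\begin{equation}
\label{e:arc}
|\zeta|\geq c(u+s),\qquad a\geq c(u+s^2/\alpha).
\end{equation}

On $\Gamma'$, each factor $1-2u/\alpha_j$ is at least $1/2$. Keeping the second factor of \eqref{e:factor} only for the smallest stepsize gives $|\Pi|\leq C2^{M}/(1+s/u)$. With \eqref{e:arc}, this proves the bound on $\Gamma'$.

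On $\Gamma$, we have $\sum_j2u/\alpha_j=1/2$, so $\prod_j(1-2u/\alpha_j)\geq1/2$. Hence $|\Pi_j|\leq\sqrt2$ for every $j\leq M$. Since $\sum_j\alpha_j^{-2}\geq L/\alpha^2$, \eqref{e:factor} also gives
\begin{equation}
\label{e:Pi.decay}
|\Pi|\leq\frac{C}{1+\sqrt L\,s/\alpha}
\end{equation}
when $\Pi=\Pi_M$. In the averaged case, \eqref{e:Pi.rec} gives $\Pi=\alpha(\Pi_{2m}-\Pi_m)/(m\zeta)$, and $\alpha/m=8u$. So $|\Pi|\leq C/(1+s/u)$, which implies \eqref{e:Pi.decay} and $\int_\Gamma|\Pi|/|\zeta|\leq C$.

In both cases, $\int_\Gamma1/|\zeta|\leq C\log(2L)$ by \eqref{e:arc}. Integrating \eqref{e:Pi.decay} gives $\int_\Gamma|\Pi|\leq C\gamma$ and $\int_\Gamma|\Pi|^2\leq C\alpha/\sqrt L$. By \eqref{e:arc}, $\sqrt a\geq c\sqrt{\alpha/L}\,(1+\sqrt Ls/\alpha)$, which gives $\int_\Gamma|\Pi|/\sqrt a\leq C\sqrt\alpha$.

Lastly, $|\zeta+\overline{\zeta'}|\geq\max\{2u,|\zeta-\zeta'|\}$ for $\zeta,\zeta'\in\Gamma$. So the integral of $1/|\zeta+\overline{\zeta'}|$ in either variable is at most $C\log(2L)$. Since $2|\Pi(\zeta)\Pi(\zeta')|\leq|\Pi(\zeta)|^2+|\Pi(\zeta')|^2$, the double integral is at most $C\log(2L)\,\alpha/\sqrt L$. \qed

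\vspace{1ex}

The next proofs use the Poisson equation. Let $U:=\sqrt V$. By \As1, $\sup_t\bE V_t\leq C$. By \As1 and the Cauchy--Schwarz inequality,
\begin{equation}
\label{e:U.erg}
\int U\,d|P^k(z,\cdot)-\pi|\leq\sqrt{2K}\rho^{k/2}U(z).
\end{equation}
For a vector- or matrix-valued function $F$, let $[F]:=\sup_z\|F(z)\|/(W(z)U(z))$. Suppose $[F]\leq1$. By \As2, $P\|F\|^2\leq KV$. Hence $\|\pi(F)\|\leq K$ and $\|PF\|\leq\sqrt KU$. By \eqref{e:U.erg},
\[
\hat F:=\sum_{k\geq1}\big(P^kF-\pi(F)\big)\quad\text{satisfies}\quad\|\hat F\|\leq CU .
\]
Since $P(F+\hat F)=\hat F+\pi(F)$, the variables
\begin{equation}
\label{e:poisson}
D^F_t:=F_t-\pi(F)+\hat F_t-\hat F_{t-1}
\end{equation}
are martingale differences with $\bE[\|D^F_t\|^2|\cF_{t-1}]\leq CV_{t-1}$. In particular, the sum of at most $T$ consecutive terms $F_t$, $t\geq1$, has $\sd$ at most $C\sqrt T$. For matrix-valued $F$, under \As3, we also have $[\hat FA]+[\hat F\xi]\leq C$. Combining \eqref{e:poisson} with \eqref{e:Delta} gives
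\begin{multline}
\label{e:poisson.Delta}
(F_t-\pi(F))\Delta_{t-1}=D^F_t\Delta_{t-1}+\hat F_{t-1}\Delta_{t-1}-\hat F_t\Delta_t\\
+\zeta\hat F_t(\xi_t-A_t\Delta_{t-1}).
\end{multline}

\noindent\emph{Proof of Lemma~\ref{lem:stability}.}
We treat both claims together. Within this proof, let
\[
\Delta_t=\Delta_{t-1}+\zeta(\chi\xi_t-A_t\Delta_{t-1}),
\]
where $(\chi,\Delta_0)$ is either $(1,0)$ or $(0,x)$. The bound on $\bE V_t$ is used only when $\chi=1$. Put $y_t:=\|U_t\Delta_t\|_2$. By \As2,
\begin{equation}
\label{e:increment}
\|U_t(\Delta_t-\Delta_{t-1})\|_2\leq C|\zeta|(\chi+y_{t-1}).
\end{equation}

Define $Y_t:=\Delta_t+\zeta(\chi\hat\xi_t-\hat A_t\Delta_t)$ and $x_t:=\|Y_t\|_2$. Then
\begin{equation}
\label{e:Y.close}
\|Y_t-\Delta_t\|_2\leq C|\zeta|(\chi+y_t).
\end{equation}
Using \eqref{e:poisson} for $\xi$ and for $A$, we find
\begin{equation}
\label{e:Y.rec}
Y_t=(I-\zeta\Ab)Y_{t-1}+\zeta X_t+\zeta^2R_t,
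\end{equation}
where
\begin{align*}
X_t&:=\chi D^\xi_t-D^A_t\Delta_{t-1},\\
R_t&:=\Ab(\chi\hat\xi_{t-1}-\hat A_{t-1}\Delta_{t-1})-\hat A_t(\chi\xi_t-A_t\Delta_{t-1}).
\end{align*}
Here $X_t$ is a martingale difference, and
\[
\|X_t\|_2+\|R_t\|_2\leq C(\chi+y_{t-1}).
\]

Every eigenvalue $g$ of $\Ab$ is real, with $g\geq\lambda$ and $4\alpha g\leq1$. So, for $\zeta\in\cD$,
\[
|1-\zeta g|^2\leq1-2ag+4\alpha ag^2\leq1-\lambda a .
\]
By symmetry of $\Ab$, $\|I-\zeta\Ab\|^2\leq1-\lambda a$. The first two terms of \eqref{e:Y.rec} are orthogonal. We separate the third by Young's inequality with parameter $\lambda a/2$, and use $|\zeta|^2\leq\lambda a$. This gives
\begin{equation}
\label{e:x.rec}
x_t^2\leq(1-\lambda a/2)x_{t-1}^2+C_0|\zeta|^2(\chi+y_{t-1}^2).
\end{equation}
Next, $PV\leq\rho V+K$ and \eqref{e:increment} give
\[
y_t\leq\sqrt\rho\,y_{t-1}+\sqrt K\|\Delta_{t-1}\|_2+C|\zeta|(\chi+y_{t-1}).
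\]
By \eqref{e:Y.close} and Young's inequality, for small $\alpha$,
\begin{equation}
\label{e:y.rec}
y_t^2\leq\rho_1y_{t-1}^2+C_0x_{t-1}^2+C_0\chi|\zeta|^2 .
\end{equation}
The constants $\rho_1\in(\rho,1)$ and $C_0$ depend only on $K$ and $\rho$.

Let $B_t:=\varepsilon^2$ if $\chi=1$, and $B_t:=q^t\|x\|^2\bE V_0$ if $\chi=0$. In both cases, $qB_{t-1}\leq B_t$ and $\chi|\zeta|^2\leq\lambda aB_{t-1}$. Put $C_2:=2(C_0+1)/(1-\rho_1)$. Take $\alpha/\lambda$ so small that $32C_0C_2\alpha\leq\lambda$ and $q\geq(1+\rho_1)/2$. We claim that
\[
x_t^2\leq C_1B_t,\qquad y_t^2\leq C_1C_2B_t .
\]
By \eqref{e:Y.close}, this holds at $t=0$ for some constant $C_1\geq8C_0$. If it holds at $t-1$, then \eqref{e:x.rec}, \eqref{e:y.rec}, and $|\zeta|^2\leq4\alpha a$ give
\begin{align*}
x_t^2&\leq C_1B_{t-1}\Big(1-\frac{\lambda a}2+\frac{\lambda a}8+\frac{\lambda a}8\Big)\leq C_1B_t,\\
y_t^2&\leq C_1B_{t-1}(\rho_1C_2+C_0+1)\leq C_1C_2B_t .
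\end{align*}
The claim and the lemma follow. For later use, note that when $\chi=1$ we have also shown
\begin{equation}
\label{e:Y.bounds}
\|Y_t\|_2\leq C\varepsilon,\qquad\|X_t\|_2+\|R_t\|_2\leq C.
\end{equation}
\qed

\vspace{1ex}

\noindent\emph{Proof of Lemma~\ref{lem:mean}.}
For matrix-valued $F$ with $[F]\leq1$, let $\ell_t(F):=\bE[F_t\Delta_{t-1}]$. By Lemma~\ref{lem:stability}, $\|\ell_t(F)\|\leq C$. We first show that $\ell_t(F)$ converges.

For $k\geq1$, let $\varphi_k(z):=\bE[F_{k+1}\Psi_{2,k}\xi_1|Z_0=z]$. Condition on $\cF_k$, and then apply Lemma~\ref{lem:stability} to the chain started at $Z_1$. This gives
\begin{align*}
\|\varphi_k(z)\|&\leq Cq^{(k-1)/2}\,\bE[U_1\|\xi_1\|\,|Z_0=z]\\
&\leq Cq^{k/2}U(z).
\end{align*}
Since $\Delta_{t-1}=\zeta\sum_{j=1}^{t-1}\Psi_{j+1,t-1}\xi_j$, the Markov property gives
\[
\ell_t(F)=\zeta\sum_{k=1}^{t-1}\bE\varphi_k(Z_{t-k-1}).
\]
Put $\ell(F):=\zeta\sum_{k\geq1}\pi(\varphi_k)$. By \eqref{e:U.erg} and $q\geq(1+\rho)/2$,
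\begin{align}
\|\ell_t(F)-\ell(F)\|
&\leq C|\zeta|\Big[\sum_{k<t}q^{\frac k2}\rho^{\frac{t-k}2}+\sum_{k\geq t}q^{\frac k2}\Big]\nonumber\\
&\leq C|\zeta|\,q^{t/2}/(\lambda a).\label{e:ell}
\end{align}
The map $\ell$ extends linearly, with $\|\ell(F)\|\leq C[F]$. Since $\bE\Delta_t=\ell_{t+1}(I)$, it remains to identify $\ell(I)$.

Taking expectations and limits in \eqref{e:Delta} gives $\ell(A)=0$. The quantity
\[
\bE[\hat F_t\Delta_t]=\ell_t(\hat F)+\zeta\bE[\hat F_t\xi_t]-\zeta\ell_t(\hat FA)
\]
converges. So expectations and limits in \eqref{e:poisson.Delta} give, whenever $\pi(F)=0$,
\[
\ell(F)=\zeta\pi(\hat F\xi)-\zeta\ell(\hat FA).
\]
For general $F$, let $F^\circ:=F-\pi(F)\Ab^{-1}A$. Then $\pi(F^\circ)=0$ and $\ell(F^\circ)=\ell(F)$. Hence
\[
\ell(F)=\zeta\,\mathcal{J}F-\zeta\,\ell(\mathcal{T}F),
\]
where $\mathcal{J}F:=\pi(\widehat{F^\circ}\xi)$ and $\mathcal{T}F:=\widehat{F^\circ}A$. These linear maps do not depend on $\zeta$. With respect to $[\,\cdot\,]$, both have norm at most $C_3/\lambda$ for some constant $C_3$.

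Let $r:=\lambda/(2C_3)$, and take $\alpha/\lambda$ so small that $4\alpha<r$. Iterating the last identity shows that, on $\cD$,
\[
\ell(I)=\mu(\zeta):=\sum_{k\geq0}(-1)^k\zeta^{k+1}\mathcal{J}\mathcal{T}^kI .
\]
This series converges for $|\zeta|<2r$, vanishes at $0$, and has norm at most $1$ for $|\zeta|\leq r$. Now \eqref{e:ell} completes the proof. \qed

\vspace{1ex}

\noindent\emph{Proof of Lemma~\ref{lem:energy}.}
Fix $\zeta,\zeta'\in\Gamma$, and mark the quantities at $\zeta'$ by primes. Let $Y_t$ be as in \eqref{e:Y.rec} with $\chi=1$. The inner product $\langle\cdot,\cdot\rangle$ is conjugate-linear in its second argument. Put $\delta:=|\zeta+\overline{\zeta'}|$ and
\[
Q:=I-(I-\overline{\zeta'}\Ab)(I-\zeta\Ab)=(\zeta+\overline{\zeta'})\Ab-\zeta\overline{\zeta'}\Ab^2 .
\]
We have $|\zeta\zeta'|\leq2\alpha(a+a')\leq2\alpha\delta$ and $4\alpha\|\Ab\|\leq1$. Hence $\|Q^{-1}\|\leq2/(\lambda\delta)$.

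Let $p_t:=\bE\langle Q^{-1}Y_t,Y'_t\rangle$, and expand it using \eqref{e:Y.rec}. The terms that pair $X_t$ with $Y'_{t-1}$, or $X'_t$ with $Y_{t-1}$, have mean zero. So \eqref{e:Y.bounds} gives
\begin{multline*}
\big|p_t-p_{t-1}+\bE\langle Y_{t-1},Y'_{t-1}\rangle\big|\\
\leq\frac{C}{\lambda\delta}\big(|\zeta\zeta'|+|\zeta|^2\varepsilon'+|\zeta'|^2\varepsilon\big).
\end{multline*}
Since $|\zeta|\leq\delta+|\zeta'|$ and $\varepsilon'\leq1$,
\[
|\zeta|^2\varepsilon'\leq|\zeta\zeta'|\big(1+\delta/\sqrt{\lambda a'}\big).
\]
The same bound holds with the roles of $\zeta$ and $\zeta'$ exchanged. Further, $|p_t|\leq C\varepsilon\varepsilon'/(\lambda\delta)$, and
\[
\varepsilon\varepsilon'\leq4L|\zeta\zeta'|/(\lambda\alpha)\leq4T|\zeta\zeta'| .
\]
Summing over $t=1,\ldots,T$ therefore yields
\[
\Big|\sum_{t<T}\bE\langle Y_t,Y'_t\rangle\Big|\leq\frac{CT|\zeta\zeta'|}{\lambda}\Big[\frac1\delta+\frac1{\sqrt{\lambda a}}+\frac1{\sqrt{\lambda a'}}\Big].
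\]
Write $\|\cE Y_t\|^2$ as a double integral over $\Gamma\times\Gamma$. By Lemma~\ref{lem:kernel},
\[
\sum_{t<T}\|\cE Y_t\|_2^2\leq\frac{CT}{\lambda}\big(\gamma+\gamma\sqrt{\alpha/\lambda}\big)\leq\frac{CT\gamma}{\lambda}.
\]
By \eqref{e:Y.close} and $\int_\Gamma|\Pi|\leq C\gamma$, we have $\|\cE Y_t-\tD_t\|_2\leq C\gamma$. Hence $\sum_{t<T}\|\tD_t\|_2^2\leq CT\gamma/\lambda$.

It remains to insert the weight $V_t$. Let $\tilde y_t:=\|U_t\tD_t\|_2$, so that $\tilde y_0=0$. Integrating \eqref{e:increment} over $\Gamma$ gives $\|U_t(\tD_t-\tD_{t-1})\|_2\leq C\gamma$. With $PV\leq\rho V+K$, we get
\[
\tilde y_t\leq\sqrt\rho\,\tilde y_{t-1}+\sqrt K\|\tD_{t-1}\|_2+C\gamma .
\]
Take $\ell^2$ norms over $t<T$, and absorb the first term on the right into the left side. \qed

\vspace{1ex}

\noindent\emph{Proof of Lemma~\ref{lem:PR}.}
We take $D^A_t$ from \eqref{e:poisson}. All sums run over $n<t\leq T$. Define
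\begin{align*}
s_1&:=\sup_{[F]\leq1}\sd\Big(\sum(F_t-\pi(F))\Delta_{t-1}\Big),\\
s_2&:=\sd\Big(\sum\Delta_{t-1}\Big),
\end{align*}
where $F$ is matrix-valued. Both are finite by Lemma~\ref{lem:stability}.

Sum \eqref{e:poisson.Delta} over $t$. The two boundary terms have $L^2$ norm at most $C\varepsilon$. The sum of $\hat F_t\xi_t$ has $\sd$ at most $C\sqrt T$. The sum of $\hat F_tA_t\Delta_{t-1}$ has $\sd$ at most $C(s_1+s_2)$, because $[\hat FA]\leq C$. Hence, for $[F]\leq1$,
\begin{multline}
\label{e:boot}
\sd\Big(\sum(F_t-\pi(F)-D^F_t)\Delta_{t-1}\Big)\\
\leq C\varepsilon+C|\zeta|(\sqrt T+s_1+s_2).
\end{multline}
The martingale $\sum D^F_t\Delta_{t-1}$ has $L^2$ norm at most $C\sqrt T$. Therefore,
\[
s_1\leq C\sqrt T+C|\zeta|(s_1+s_2).
\]
Next, summing \eqref{e:Delta} gives
\begin{equation}
\label{e:summed}
\sum(\Ab\Delta_{t-1}-\xi_t)=\frac{\Delta_n-\Delta_T}{\zeta}-\sum(A_t-\Ab)\Delta_{t-1}.
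\end{equation}
So $\lambda s_2\leq C(\sqrt T+\varepsilon/|\zeta|+s_1)$. As $|\zeta|/\lambda\leq4\alpha/\lambda$ is small, these two inequalities imply
\[
s_1+s_2\leq C\big(\sqrt T+\varepsilon/|\zeta|\big)/\lambda .
\]
Insert this into \eqref{e:boot} with $F=A$, and use \eqref{e:summed}. We get $\sd(E(\zeta))\leq C\varepsilon/|\zeta|+C|\zeta|\sqrt T/\lambda$. Since $\varepsilon/|\zeta|=(\lambda a)^{-1/2}$, this is the claim. \qed

\vspace{1ex}

\noindent\emph{Proof of Lemma~\ref{lem:linear}.}
Let $F:=\Ab^{-1}\xi$, so that $\pi(F)=0$ and $[F]\leq K_1$. By \eqref{e:poisson}, the sums of $F_t$ and of $D^F_t$ over $n<t\leq T$ differ by at most $CK_1$ in $L^2$. The conditional covariance of $D^F_t$ is a function of $Z_{t-1}$ with trace at most $CK_1^2V_{t-1}$. By \As1, its expectation converges. The limit is thus $\Sigma^*$, we have $\Tr\Sigma^*\leq CK_1^2$, and
\[
\big|\bE\|D^F_t\|^2-\Tr\Sigma^*\big|\leq CK_1^2\rho^t .
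\]
Sum this over $t$, and use $|\sqrt x-\sqrt y|\leq\sqrt{|x-y|}$. \qed

\vspace{1ex}

\noindent\emph{Proof of Lemma~\ref{lem:lift}.}
Let $B:=\eta\Ab$ and
\[
H:=\begin{pmatrix}I&2B\\2B^\top&I\end{pmatrix}.
\]
Since $\|B\|\leq1/4$, we have $\frac12I\preceq H\preceq\frac32I$. The product
\[
H\bar G=\begin{pmatrix}I-2BB^\top&B\\B^\top&2B^\top B\end{pmatrix}
\]
is symmetric. Using $2x^\top By\geq-\frac23\|x\|^2-\frac32\|By\|^2$, its quadratic form at $(x,y)$ is at least $\frac5{24}\|x\|^2+\frac12\|By\|^2$. Now $\|By\|\geq(\eta/K)\|y\|$ and $\eta/K\leq1/4$. Hence
\[
H\bar G\succeq\frac{\eta^2}{2K^2}I\succeq\frac{\eta^2}{3K^2}H,
\]
and $S:=H^{1/2}$ has the stated properties. \qed

\vspace{1ex}

\noindent\emph{Proof of Lemma~\ref{lem:spectral}.}
Here the constants depend on the law of $(A_1,b_1)$, and we take $Z_t=(A_t,b_t)$. Let $H\succ0$ solve $H\Ab+\Ab^\top H=I$. For small $\zeta>0$,
\[
\bE\|(I-\zeta A_1)x\|_H^2\leq(1-c\zeta)\|x\|_H^2 .
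\]
Also, $\bE\Delta_t=0$ by independence. So, at each $\zeta=\alpha_j$, the term $\Psi_{1,t}\thS$ decays geometrically in $L^2$, the sequence $\Delta_t$ is bounded in $L^2$, and $I-\zeta\Ab$ has spectral radius less than $1$. As $\cE$ is a finite weighted sum, only $\tD_t$ contributes to the two limits in the lemma.

Applying $\cE$ to \eqref{e:summed} gives
\[
\Ab\sum_{t=n}^{T-1}\tD_t=\sum_{t=n+1}^T\big(\xi_t-(A_t-\Ab)\tD_{t-1}\big)+O_{L^2}(1).
\]
The summands on the right are martingale differences. Since $\tD_{t-1}$ is centered and independent of $Z_t$, their second moments equal
\[
\bE\|\xi_t\|^2+\bE\|(A_t-\Ab)\tD_{t-1}\|^2\geq c\|\tD_{t-1}\|_2^2 .
\]
Thus both quantities in the lemma are at least $c\liminf_t\|\tD_t\|_2^2$.

From $\Delta_t=\zeta\sum_{j=1}^t\Psi_{j+1,t}\xi_j$ and independence, we get, for $1\leq j\leq t$,
\[
\bE[\tD_t|Z_j]=\Theta_{t-j}\xi_j,\qquad\Theta_k:=\cE[\zeta(I-\zeta\Ab)^k].
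\]
These conditional expectations are projections onto mutually orthogonal spaces of centered variables. Bessel's inequality and $\bE[\xi_1\xi_1^\top]\succ0$ give $\|\tD_t\|_2^2\geq c\sum_{k<t}\|\Theta_k\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

With $p:=e^{\ii\omega}-1$, summing the geometric series gives
\[
\sum_{k\geq0}\Theta_ke^{-\ii(k+1)\omega}=\cE[\zeta(pI+\zeta\Ab)^{-1}].
\]
For a generic scalar $x$, the residues of $\Pi_M(\zeta)/(p+\zeta x)$ sum to zero. Hence
\[
\cE\Big[\frac{\zeta}{p+\zeta x}\Big]=\frac{\Pi_M(-p/x)}{x}=\frac{f_\omega(x)}{x}.
\]
This is an identity of rational functions of $x$, so it also holds at $x=\Ab$. Parseval's identity now gives
\[
\sum_{k\geq0}\|\Theta_k\|_F^2=\frac1{2\pi}\int_{-\pi}^{\pi}\|\Ab^{-1}f_\omega(\Ab)\|_F^2\,d\omega,
\]
and the lemma follows. \qed

\section{Examples}
\label{sec:examples}

We illustrate each theorem by an example. No simulations are reported.

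\subsection{Least Squares and Reversible TD Learning}

In least squares, $A=xx^\top$ and $b=xy$, so $\Ab$ is symmetric. If it is positive definite, \As3 holds with $S=I$. The regression model may be misspecified, which is when the Markovian bias arises~\cite{nagaraj}. The mean matrix of discounted on-policy TD(0) is also symmetric when the chain is reversible. In both problems, Theorem~\ref{thm:stable} allows the equally spaced schedule of~\cite{huo-inf} to be used at any order.

\subsection{TD Learning on a Cycle}

Take three states $s\in\mathbb{Z}_3$, with features $\phi(s)=(\cos\frac{2\pi s}3,\sin\frac{2\pi s}3)^\top$. At each step, draw $s$ uniformly and let $s'$ be $s$ or $s+1$ with equal probability. The reward $R$ is an independent fair sign, so the average reward is zero. TD(0) has $A=\phi(s)(\phi(s)-\phi(s'))^\top$ and $b=R\phi(s)$.

Then $\Ab=(I-O^\top)/4$, where $O$ is the rotation by $2\pi/3$. Its eigenvalues satisfy $(\operatorname{Im}g)^2/|g|^2=1/4$. The noise conditions of Theorem~\ref{thm:unstable} hold, since $\bE[\xi_1\xi_1^\top]=I/2$ and $A_1=0$ with probability $1/2$. So the asymptotic variance of averaged RR extrapolation is at least $c\al e^{\nu/32}$. By Theorem~\ref{thm:universal}, Algorithm~\ref{alg} has asymptotically optimal variance on the same data at every order $m=o(T)$.

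\subsection{Federated Average-Reward TD Learning}

Consider the agents of~\cite{naskar}, but let each observe one Markov trajectory. Treat the average reward and the feature weights as one unknown vector, with
\[
A=\begin{pmatrix}1&0\\ \phi(s)&\phi(s)(\phi(s)-\phi(s'))^\top\end{pmatrix},\quad
b=R\begin{pmatrix}1\\ \phi(s)\end{pmatrix}.
\]
Under the ergodicity, reward, and feature assumptions of~\cite{naskar}, \As1 and \As2 hold with $V\equiv1$, and $\Ab$ is invertible. Suppose the constants are uniform over the agents.

By \eqref{e:fed}, a single round of communication estimates the mean of the agents' own solutions with mean-squared error $O(1/(NT))$ whenever $\log N=o(T)$. For identical agents, this target equals the federated solution of~\cite{naskar}; in general the two differ. The bounds in~\cite{naskar,khodadadian,tian} contain a term of order $T^{-2}$ that does not shrink with $N$. They therefore certify a linear speedup only for $N$ up to about $T$.

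\section{Conclusions}
\label{sec:future}

The variance of high-order RR extrapolation is governed by the spectrum of the mean matrix, and the size of the weights can be a poor guide to it. For stepsizes in a fixed range, the steady-state error decays with the order when the matrix is diagonalizable over the reals, and otherwise diverges under nondegenerate i.i.d.\ noise. A second timescale with a vanishing stepsize ratio places every invertible problem in the first case. Polyak--Ruppert averaging then gives the optimal variance together with a bias of $e^{-m}$, for any $m=o(T)$.

Some questions remain. A logarithmic factor separates \eqref{e:main.mse} from its lower bound, and Theorem~\ref{thm:unstable} is proved for i.i.d.\ data only. We have not optimized the constants or the exponent $1/8$. Our analysis also relies on linearity, and does not cover nonlinear stochastic approximation.

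\begin{thebibliography}{99}

\bibitem{polyak} B.~T. Polyak and A.~B. Juditsky, ``Acceleration of stochastic approximation by averaging,'' \emph{SIAM J. Control Optim.}, 1992.

\bibitem{huo-bias} D.~Huo, Y.~Chen, and Q.~Xie, ``Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes,'' arXiv:2210.00953, 2022.

\bibitem{lauand} C.~K. Lauand and S.~Meyn, ``The curse of memory in stochastic approximation,'' in \emph{IEEE Conf. Decision and Control}, 2023.

\bibitem{dieuleveut} A.~Dieuleveut, A.~Durmus, and F.~Bach, ``Bridging the gap between constant step size stochastic gradient descent and Markov chains,'' \emph{Ann. Statist.}, 2020.

\bibitem{huo-inf} D.~Huo, Y.~Chen, and Q.~Xie, ``Effectiveness of constant stepsize in Markovian LSA and statistical inference,'' in \emph{AAAI}, 2024. arXiv:2312.10894.

\bibitem{levin} I.~Levin, A.~Naumov, and S.~Samsonov, ``High-order error bounds for Markovian LSA with Richardson--Romberg extrapolation,'' arXiv:2508.05570, 2025.

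\bibitem{sheshukova} M.~Sheshukova, D.~Belomestny, A.~Durmus, E.~Moulines, A.~Naumov, and S.~Samsonov, ``Nonasymptotic analysis of stochastic gradient descent with the Richardson--Romberg extrapolation,'' arXiv:2410.05106, 2024.

\bibitem{madhu} A.~Ch. Madhusudanarao and R.~Singh, ``Stationary bias and extrapolation in nonlinear two-timescale stochastic approximation,'' arXiv:2610.10246, 2026.

\bibitem{naskar} A.~Naskar, G.~Thoppe, A.~Koochakzadeh, and V.~Gupta, ``Federated TD learning in heterogeneous environments with average rewards: A two-timescale approach with Polyak--Ruppert averaging,'' arXiv preprint, November 2026.

\bibitem{deboor} C.~de Boor, ``Divided differences,'' \emph{Surveys in Approximation Theory}, 2005.

\bibitem{devore} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.

\bibitem{bach} F.~Bach, ``On the effectiveness of Richardson extrapolation in data science,'' \emph{SIAM J. Math. Data Sci.}, 2021.

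\bibitem{bmp} A.~Benveniste, M.~M\'etivier, and P.~Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{gtd} R.~S. Sutton, C.~Szepesv\'ari, and H.~R. Maei, ``A convergent $O(n)$ algorithm for off-policy temporal-difference learning with linear function approximation,'' in \emph{NIPS}, 2008.

\bibitem{benzi} M.~Benzi and V.~Simoncini, ``On the eigenvalues of a class of saddle point matrices,'' \emph{Numer. Math.}, 2006.

\bibitem{liesen} J.~Liesen and B.~N. Parlett, ``On nonsymmetric saddle point matrices that allow conjugate gradient iterations,'' \emph{Numer. Math.}, 2008.

\bibitem{du} S.~S. Du, J.~Chen, L.~Li, L.~Xiao, and D.~Zhou, ``Stochastic variance reduction methods for policy evaluation,'' in \emph{ICML}, 2017.

\bibitem{mou} W.~Mou, A.~Pananjady, M.~J. Wainwright, and P.~L. Bartlett, ``Optimal and instance-dependent guarantees for Markovian linear stochastic approximation,'' in \emph{COLT}, 2022.

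\bibitem{nagaraj} D.~Nagaraj, X.~Wu, G.~Bresler, P.~Jain, and P.~Netrapalli, ``Least squares regression with Markovian data: Fundamental limits and algorithms,'' in \emph{NeurIPS}, 2020.

\bibitem{khodadadian} S.~Khodadadian, P.~Sharma, G.~Joshi, and S.~T. Maguluri, ``Federated reinforcement learning: Linear speedup under Markovian sampling,'' in \emph{ICML}, 2022.

\bibitem{tian} H.~Tian, I.~Ch. Paschalidis, and A.~Olshevsky, ``One-shot averaging for distributed TD($\lambda$) under Markov sampling,'' \emph{IEEE Control Systems Letters}, 2024.

\end{thebibliography}

\end{document}
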